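# Simultaneous recursive estimation of many regression functions under polynomial strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many regression functions can be estimated at once from $n$ observations of a stationary vector process whose joint strong mixing coefficients are at most $c_0k^{-a}$, $a>2$. The responses are bounded, the regressors are scalar and satisfy standard density bounds, and the $N$ functions have a bounded derivative of order $p+1$. If $N$ is at most any fixed power of $n$, recursive local polynomial fitting attains the optimal uniform rate of independent sampling for all the functions and their first $p$ derivatives. If $N=n^{\gamma(a/2)\log_2n}$ with $0<\gamma<1$, the minimax rate in probability is that of $n^{\sqrt{1-\gamma}+o(1)}$ independent observations. If $\gamma>1$, no estimator is uniformly consistent. The same threshold $\gamma=1$ governs the law of large numbers for $N$ bounded averages, for every $a>0$. One of the tools is a maximal inequality in which the factor $N$ of the union bound is replaced by an arbitrarily small power of $N$.

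*Key words and phrases:* Local polynomial fitting, recursive estimation, strong mixing, maximal inequality, minimax rate, high-dimensional time series.

## 1. Introduction

Recursive smoothers are intended for series that are observed as they evolve. Vilar-Fernández and Vilar-Fernández (1998) made local polynomial fitting recursive by giving each observation its own bandwidth. They proved asymptotic normality under strong mixing, in parallel with the nonrecursive theory of Masry and Fan (1997), and found that dependence has no first-order effect. That result concerns one function at one point. In applications the recursion is run at many points, and for many responses and candidate regressors computed from the same series. We ask how many such estimates can be trusted simultaneously, and when dependence begins to matter.

Let $\{(X_t^j,Y_t^j)_{j\le N}\}$ be a stationary process and put $m_j(x)=E(Y_t^j\mid X_t^j=x)$. Its strong mixing coefficient $\alpha(k)$ is the supremum of $|P(F\cap G)-P(F)P(G)|$ over events $F$ determined by the times up to some $t$ and events $G$ determined by the times from $t+k$ on. We suppose that $\alpha(k)\le c_0k^{-a}$.

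Simultaneous results under this condition are usually obtained by bounding one tail probability and multiplying by the number of statistics. This is the method of Masry (1996) and Hansen (2008) for uniform convergence of kernel estimators. Babii *et al.* (2022) use it, with a related mixing coefficient, in high dimensions. A single bounded average can deviate by a constant with probability of order $n^{-a}$, so the method cannot go beyond $N\approx n^a$. Empirical process theory under polynomial strong mixing similarly ties the size of the function class to $a$; see Andrews and Pollard (1994) and Scholze and Steland (2024). Far larger $N$ can be handled under geometric mixing (Merlevède *et al.* (2009)), or under absolute regularity by the coupling of Berbee (1979). That coupling is not available under strong mixing.

We show that the restriction to a power of $n$ comes from the method, and we find the true limit. Write $\lg=\log_2$ and suppose that $N=N_n$ satisfies

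$$\frac{2\lg N}{a(\lg n)^2}\longrightarrow\gamma\in[0,\infty]. \tag{1.1}$$

Under the regression assumptions of Section 3, which include $a>2$ and bounded responses, there are three regimes.

1. If $N\le n^\kappa$ for some $\kappa$, however large, the recursive local polynomial estimator has the optimal uniform rate for independent data, simultaneously for all $N$ functions.
2. If $0<\gamma<1$, dependence changes the minimax rate. The effective sample size is $n^{\sqrt{1-\gamma}+o(1)}$.
3. If $\gamma>1$, uniformly consistent estimation is impossible.

For bounded averages and every $a>0$, the law of large numbers holds simultaneously when $\gamma<1$ and can fail when $\gamma>1$. The critical number of statistics is therefore $n^{(a/2+o(1))\lg n}$. To our knowledge, neither side of this threshold was known.

The idea behind the upper bounds is to follow the *set* of statistics that misbehave in a stretch of time. Strong mixing forces the sets attached to two stretches at distance $q$ to have relative overlap of order $q^{-a}$, whatever the value of $N$. Each doubling of the stretch thins the set by such a factor, and the product of these factors over $q=1,2,4,\ldots,n$ is about $n^{-(a/2)\lg n}$.

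Several ingredients are borrowed. The overlap bound combines the min-hash identity of Broder (1997) with the usual covariance inequality, and is close to the Hilbert space inequality of Dehling and Philipp (1982). Splitting a large excursion into two smaller ones is the device of Hoffmann-Jørgensen (1974). Medians of block estimates go back to Nemirovsky and Yudin (1983), and Lovas and Tukora (2026) use them for robust estimation under strong mixing.

Section 2 describes the estimators and Section 3 states the results. Section 4 presents the processes that give the lower bounds. The proofs are collected in Section 5.

## 2. Recursive algorithms

We omit the index $j$ in this section. Let $K_t(u)=h_t^{-1}K(u/h_t)$ and $\vec x_t=(1,X_t-x,\ldots,(X_t-x)^p)^t$. Starting from zero, update

$$S_{(t)}=S_{(t-1)}+K_t(X_t-x)\,\vec x_t\vec x_t^{\,t},\qquad \vec T_{(t)}=\vec T_{(t-1)}+K_t(X_t-x)\,Y_t\,\vec x_t. \tag{2.1}$$

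The estimator of Vilar-Fernández and Vilar-Fernández (1998) is

$$(\hat\beta_0,\ldots,\hat\beta_p)^t=S_{(n)}^{-1}\vec T_{(n)},\qquad \hat m^{(r)}(x)=r!\,\hat\beta_r. \tag{2.2}$$

We set it to zero if $S_{(n)}$ is singular. Their paper also gives a direct recursion for the inverse. See Gu and Lafferty (2012) for rates of sequential local polynomial fitting under independence.

For very large $N$ we add a second layer. Fix an odd integer $b\ge3$ and a depth $D$. Cut the sample into $B=b^D$ consecutive blocks of length $\ell=\lfloor n/B\rfloor$, discarding the remainder. Restart (2.1), including its bandwidth sequence, in each block.

For each $x$ and $r$, pass the block estimates to a buffer of size $b$. Whenever a buffer fills, send its median to the next buffer and empty it. The median of the $D$-th buffer is the final estimate $\tilde m^{(r)}(x)$.

This scheme is the remedian of Rousseeuw and Bassett (1990). It makes one pass over the data and stores $bD=O(\log n)$ additional numbers for each quantity estimated. Induction on $D$ gives the only property that we need:

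$$\text{if the remedian lies outside an interval, so do at least }2^{-D}B\text{ of its inputs.} \tag{2.3}$$

## 3. Asymptotic analysis

The constants $a,c_0,c_2>0$, $c_1\ge1$ and the integer $p\ge0$ are fixed. The process and its dimension may change with $n$. We use the following assumptions.

(A.1) $K$ is nonnegative and Lipschitz, vanishes outside $[-1,1]$, and has $K(0)>0$.

(A.2) $h_t=\{\log(t+2)/(t+2)\}^{1/(2p+3)}$.

(A.3) The whole vector process satisfies $\alpha(k)\le c_0k^{-a}$ for $k\ge1$.

(A.4) Each $X_t^j$ takes values in $[0,1]$, where its density lies between $1/c_1$ and $c_1$. For $k\ge1$, the pair $(X_t^j,X_{t+k}^j)$ has a density bounded by $c_1$.

(A.5) $|Y_t^j|\le1$, $m_j\in C^{p+1}[0,1]$ and $|m_j^{(p+1)}|\le c_2$.

Assumption (A.3) concerns all the coordinates jointly. It holds for every $N$ when they are functions of the current value of a single process with this mixing rate. It does not follow from the same bound for each coordinate separately. The summability condition of Vilar-Fernández and Vilar-Fernández (1998) implies a polynomial rate with some $a>2$, which is what our regression results require.

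We begin with two probabilistic results. Neither needs stationarity.

**THEOREM 1.** *Let $\xi_1,\ldots,\xi_n$ take values in $[-1,1]^N$ and have strong mixing coefficients $\alpha(\cdot)$. Put $\Sigma_k^j=\sum_{t\le k}\xi_t^j$ and, for $\lambda>0$,*

$$\tau=\max_{j\le N}P\Big(\max_{k\le n}|\Sigma_k^j|\ge\lambda\Big).$$

*Then, for all positive integers $L$ and $q$,*

$$P\Big(\max_{j\le N}\max_{k\le n}|\Sigma_k^j|\ge2^{L+1}(\lambda+q)\Big)\le2LN^{1/L}\Big(\tau+\frac{4n}{q}\alpha(q)\Big). \tag{3.1}$$

Suppose that $q=O(\lambda)$ and that the last bracket decays like some power of $n$. Then (3.1) controls any polynomial number of sums, at the cost of a constant factor in the threshold. The next theorem covers the range beyond polynomial $N$.

**THEOREM 2.** *Assume* (A.3) *and* (1.1). *Let $\delta>0$, $0<v<1$ and $\gamma<1-v^2$. Take $B=n^{1-v+o(1)}$ consecutive blocks of common length $\ell=n^{v+o(1)}$, with $B\ell\le n$. For $s\le B$ and $j\le N$, let $F_{s,j}$ be an event determined by block $s$, with $P(F_{s,j})\le n^{-\delta}$. Then there is $\varepsilon>0$, depending only on $a,\gamma,v,\delta$, such that*

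$$P\Big(\max_{j\le N}\frac1B\sum_{s=1}^B1_{F_{s,j}}\ge n^{-\varepsilon}\Big)\longrightarrow0, \tag{3.2}$$

*uniformly over the processes and events.*

We turn to regression. Let $\mathcal P_n$ be the class of strictly stationary laws with $N_n$ coordinate pairs that satisfy (A.3)–(A.5). For $0\le r\le p$ put

$$e_r=\frac{p+1-r}{2p+3},\qquad \mathcal L_r(\hat m)=\max_{j\le N}\ \sup_{0\le x\le1}|\hat m_j^{(r)}(x)-m_j^{(r)}(x)|.$$

**THEOREM 3.** *Assume* (A.1) *and* (A.2). *Let $a>2$ and $N\le n^\kappa$ for a fixed $\kappa$. There are $C,\delta>0$ such that, for $n\ge2$ and $0\le r\le p$, the estimator* (2.2) *satisfies*

$$\sup_{P\in\mathcal P_n}P\big\{\mathcal L_r(\hat m)>C(\log n/n)^{e_r}\big\}\le Cn^{-\delta}. \tag{3.3}$$

This rate is already optimal for one function and independent observations (Stone (1982)). The constant $C$ depends on $\kappa$, but the required mixing exponent does not. Our main result describes what happens for larger $N$.

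**THEOREM 4.** *Let $a>2$ and $0\le r\le p$, and assume* (1.1). *The infima below are over all estimators, recursive or not.*

(a) *Let $\gamma<1$ and $0<v<\sqrt{1-\gamma}$. Under* (A.1) *and* (A.2), *there are $b$ and $D=D_n$ such that*

$$\sup_{P\in\mathcal P_n}P\{\mathcal L_r(\tilde m)>n^{-ve_r}\}\longrightarrow0.$$

(b) *Let $0<\gamma<1$ and $v>\sqrt{1-\gamma}$. Then*

$$\liminf_{n\to\infty}\ \inf_{\check m}\ \sup_{P\in\mathcal P_n}P\{\mathcal L_r(\check m)>n^{-ve_r}\}\ge\tfrac12.$$

(c) *If $\gamma>1$, the conclusion of* (b) *holds with $n^{-ve_r}$ replaced by a positive constant.*

Table 1 summarizes these results. For independent observations the rate would remain $n^{-e_r+o(1)}$ for every finite $\gamma$, so the deterioration in the last two rows is due to dependence.

*Table 1. Simultaneous estimation of the $r$-th derivatives over $\mathcal P_n$, for $a>2$.*

| Number of functions | Minimax rate in probability | Estimator |
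|---|---|---|
| $N\le n^\kappa$ | $(\log n/n)^{e_r}$ | recursive fit (2.2) |
| (1.1) with $0<\gamma<1$ | $n^{-e_r\sqrt{1-\gamma}+o(1)}$ | remedian of recursive fits |
| (1.1) with $\gamma>1$ | no convergence | none |

The same phenomena occur for ordinary averages.

**THEOREM 5.** *Let $\mathcal Q_n$ be the class of strictly stationary processes $\{Z_t\}$ in $[-1,1]^N$ that satisfy* (A.3), *and put*

$$\Delta_n=\max_{j\le N}\Big|\frac1n\sum_{t\le n}Z_t^j-EZ_1^j\Big|.$$

*In* (b)–(d), *assume* (1.1).

(a) *If $a>1$ and $N\le n^\kappa$, then $\sup_{\mathcal Q_n}P(\Delta_n>C\sqrt{\log n/n})\to0$ for some $C$.*

(b) *If $a>0$ and $\gamma<1$, then $\sup_{\mathcal Q_n}P(\Delta_n>n^{-\varepsilon})\to0$ for some $\varepsilon>0$.*

(c) *If $a>0$ and $\gamma>1$, then $\sup_{\mathcal Q_n}P(\Delta_n>c)\to1$ for some $c>0$.*

(d) *If $a>1$ and $0<\gamma<1$, parts* (a) *and* (b) *of Theorem 4 hold for estimation of $EZ_1$ in the maximum norm over $\mathcal Q_n$, with $e_r$ replaced by $1/2$ and with the remedian of block means as estimator.*

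The tuning of the remedian uses $n$, $a$ and $\gamma$, and we do not study adaptation to these quantities. We also leave open the factors $n^{o(1)}$ in Table 1 and the question of consistency when $\gamma=1$.

## 4. Least favourable models

The lower bounds need processes that can remain in a misleading state throughout the sample, and that still mix when very many independent copies are observed together. The suitable coefficient is the maximal correlation $\rho(k)$ between past and future at lag $k$. It satisfies $\alpha(k)\le\rho(k)$. For a vector of independent processes it equals the largest of the individual coefficients (Csáki and Fischer (1963); see also Bradley (2005)).

Fix $a<a_1<a_2$ and an integer $1\le\ell\le n$. Put $g(t)=2^{-(a_2/2)(\lg t)^2}$ for real $t\ge1$. Let $T$ take values in $\{\ell,\ldots,n\}$, with

$$P(T\ge t)=g(t)/g(\ell),\qquad t=\ell,\ldots,n.$$

Define a stationary on–off process $\zeta_t\in\{0,1\}$ as follows. After each off time, a run of on times begins with probability $\pi=n^{-2a_1-1}$; otherwise the next time is off. Run lengths are independent copies of $T$, and every run is followed by an off time. Then $P(\zeta_t=0)=1/(1+\pi ET)$, so for large $n$

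$$\omega:=P(\zeta_t=1)\le n^{-2a_1},\qquad \eta:=P(\zeta_1=\cdots=\zeta_n=1)\ge\frac{\pi g(n)}{2g(\ell)}. \tag{4.1}$$

Given $\zeta$, the observations $Z_t$ are independent with laws $Q_{\zeta_t}$, where

$$\int(dQ_1/dQ_0)^2\,dQ_0\le1+1/\ell. \tag{4.2}$$

**PROPOSITION 1.** *There are $C$ and $n_0$, depending only on $a_1$ and $a_2$, such that for $n\ge n_0$ the process $\{Z_t\}$ satisfies*

$$\rho(q)\le C\max(q,\ell)^{-a_1},\qquad q\ge1.$$

This bound is at most $C\ell^{a-a_1}q^{-a}$. Hence any number of independent copies satisfy (A.3) jointly, once $\ell$ exceeds a constant. We use two instances.

**Model 1.** Under $Q_0$, $Z$ is a fair sign. Under $Q_1$, it is a sign with mean $\ell^{-1/2}$.

**Model 2.** Here $Z=(X,Y)$, with $X$ uniform on $[0,1]$ and $Y\in\{-1,1\}$. The regression function is zero under $Q_0$. Under $Q_1$ it is

$$\mu(x)=c\,\sigma^{p+1}\varphi\big((x-\tfrac12)/\sigma\big),\qquad \sigma=\ell^{-1/(2p+3)}.$$

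The function $\varphi$ is smooth, is supported in $[-\frac12,\frac12]$, and has $\varphi^{(r)}(0)\ne0$ for $r\le p$. The integral in (4.2) equals $1+\int\mu^2$. Thus (4.2) and (A.5) hold for a small constant $c$ that does not depend on $\ell$. The $X_t$ are independent and uniform, so (A.4) holds. The regression function of the stationary process is $\omega\mu$.

## 5. Appendix: proofs

The symbol $C$ stands for finite constants that may change between occurrences. For finite sets write $\mathcal J(A,A')=|A\cap A'|/|A\cup A'|$, with $0/0=0$.

**LEMMA 1.** *Let $A$ and $A'$ be random subsets of $\{1,\ldots,N\}$, measurable with respect to two $\sigma$-fields whose mixing coefficient is at most $\alpha$. Suppose that $P(j\in A')\le\tau$ for every $j$. Then*

$$E\mathcal J(A,A')\le\tau+4\alpha. \tag{5.1}$$

*If also $|A|,|A'|\le\theta$ for a constant $\theta\ge1$, then*

$$E|A\cap A'|\le2\tau E|A|+8\alpha\theta. \tag{5.2}$$

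PROOF. Independently of the sets, order the ground set uniformly at random and give its elements independent fair signs. Let $\chi(A)$ be the sign of the first element of $A$, with $\chi(\emptyset)=0$. For fixed sets, the mean of $\chi(A)\chi(A')$ is the probability that their first elements coincide, which is $\mathcal J(A,A')$.

For a fixed order and fixed signs, the covariance inequality for bounded variables gives $|\mathrm{Cov}(\chi(A),\chi(A'))|\le4\alpha$. Averaging over the order and the signs yields

$$E\mathcal J(A,A')\le E\mathcal J(A,A'')+4\alpha, \tag{5.3}$$

where $A''$ is a copy of $A'$ independent of $A$. Since $\mathcal J(A,A'')\le|A\cap A''|/|A|$, (5.1) follows.

For (5.2), we may replace $\theta$ by its integer part. Enlarge $A$ and $A'$ to size $\theta$, using dummy elements from two disjoint supplies. The index $\mathcal J$ of the enlarged sets lies between $|A\cap A'|/(2\theta)$ and $|A\cap A'|/\theta$. Now apply (5.3) to them and use $E|A\cap A''|\le\tau E|A|$. □

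PROOF OF THEOREM 1. Let $O_j[s,t]$ be the oscillation of $k\mapsto\Sigma_k^j$ on $s\le k\le t$. It is subadditive over adjacent intervals and is at most $t-s$. Put

$$\lambda_0=2\lambda,\qquad\lambda_{l+1}=2\lambda_l+2q,\qquad\theta_l=N^{1-l/L},\qquad \Gamma_l=\{j:O_j[0,n]\ge\lambda_l\}.$$

Then $P(j\in\Gamma_l)\le\tau$ and $\lambda_L\le2^{L+1}(\lambda+q)$. The event in (3.1) therefore implies $|\Gamma_L|\ge1=\theta_L$. As $|\Gamma_0|\le\theta_0$, it implies that for some $0\le l<L$,

$$|\Gamma_l|\le\theta_l\quad\text{and}\quad|\Gamma_{l+1}|\ge\theta_{l+1}. \tag{5.4}$$

Fix $l$. For $i\ge1$ with $(i+1)q<n$, define

$$A_i=\{j:O_j[0,(i-1)q]<\lambda_l\le O_j[0,iq]\},\qquad A_i'=\{j:O_j[(i+1)q,n]\ge\lambda_l\}.$$

These are subsets of $\Gamma_l$, and the $A_i$ are disjoint.

Let $j\in\Gamma_{l+1}$, and take the first $i$ with $O_j[0,iq\wedge n]\ge\lambda_l$. Then $O_j[0,(i+1)q\wedge n]<\lambda_l+2q$. By subadditivity, $(i+1)q<n$ and $j\in A_i\cap A_i'$. Hence $|\Gamma_{l+1}|\le\sum_i|A_i\cap A_i'|$.

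Let $\bar A_i=A_i$ if $|A_1\cup\cdots\cup A_i|\le\theta_l$, and let $\bar A_i'=A_i'$ if $|A_i'|\le\theta_l$. Otherwise let the corresponding barred set be empty. On (5.4) no set is changed. The set $\bar A_i$ depends on the times up to $iq$, and $\bar A_i'$ on the times after $(i+1)q$. Moreover $\sum_i|\bar A_i|\le\theta_l$ always. By (5.2),

$$E\sum_i|\bar A_i\cap\bar A_i'|\le2\tau\theta_l+8\frac nq\alpha(q)\theta_l.$$

Markov's inequality bounds the probability of (5.4) by $2N^{1/L}\{\tau+4n\alpha(q)/q\}$. Summing over $l$ proves (3.1). □

For Theorem 2 we need an iterated form of (5.1). Given sets $A_1,\ldots,A_R$ and a nonempty $\Lambda\subset\{1,\ldots,R\}$, write $A_\Lambda=\bigcap_{i\in\Lambda}A_i$. For $w\ge1$ and a positive integer $G$, call the family *$(w,G)$-regular* if, for every such $\Lambda$, at least half of the indices $i\in\Lambda$ satisfy

$$|A_i|\ge w^{\lg(|\Lambda|/(8G))}|A_\Lambda|. \tag{5.5}$$

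**LEMMA 2.** *Let $A_1,\ldots,A_R$ be determined by $R$ consecutive blocks of length $q$, respectively. Suppose that $P(j\in A_i)\le\tau\le1/2$ for all $i,j$, and that $\max\{\alpha(q),\tau^G\}\le\beta$. Then the family is $(w,G)$-regular with probability at least $1-14\cdot3^Rw\beta$.*

PROOF. Consider pairs $\Lambda_1,\Lambda_2$, each with at least $G$ elements, such that $\max\Lambda_1<\min\Lambda_2$ and all their indices have the same parity. There are at most $3^R$ pairs. Applying the definition of $\alpha(q)$ repeatedly gives

$$P(j\in A_{\Lambda_2})\le\tau^G+\beta/(1-\tau)\le3\beta.$$

Thus $E\mathcal J(A_{\Lambda_1},A_{\Lambda_2})\le7\beta$ by (5.1). With the stated probability, every pair has $\mathcal J\le1/(2w)$, and consequently

$$\max(|A_{\Lambda_1}|,|A_{\Lambda_2}|)\ge w\,|A_{\Lambda_1\cup\Lambda_2}|. \tag{5.6}$$

Assume this. Inequality (5.5) is trivial if $|\Lambda|\le8G$. Otherwise put $u=\lfloor\lg(|\Lambda|/(4G))\rfloor$, and take the $\lceil|\Lambda|/2\rceil$ indices of $\Lambda$ with the smallest $|A_i|$. Among them choose $G2^u$ of the same parity.

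Halve this collection $u$ times, each time keeping the half with the larger intersection. By (5.6), one of the chosen indices has $|A_i|\ge w^u|A_\Lambda|$. At least half of the indices in $\Lambda$ have sets at least this large. Since $u\ge\lg(|\Lambda|/(8G))$, (5.5) follows. □

PROOF OF THEOREM 2.

*Step 1. A tree of intervals.* Choose $\varepsilon>0$ with

$$4\varepsilon<\min(\delta,av),\qquad \tfrac a2(1-v^2)-4\varepsilon-2a\varepsilon>\tfrac a2\gamma. \tag{5.7}$$

Put $G=\lceil4a/\delta\rceil$. Let $R>8G$ be a fixed large power of two and put $H=1+\lg R$.

Add blocks whose events are empty until there are $R^J$ blocks, where $R^{J-1}<B\le R^J$. This divides the fractions in (3.2) by at most $R$. It is therefore enough to prove (3.2) for the enlarged array, since the theorem then holds with $\varepsilon/2$. We take $R$ so large that $(4H^2)^J\le n^\varepsilon$ for large $n$.

The blocks are the leaves of an $R$-ary tree of intervals. The root has level $0$, and the nodes at level $i$ have length $\ell_i=\ell R^{J-i}$. For a node $I$, let $A(I,d)$ be the set of $j$ for which $F_{s,j}$ occurs in a fraction at least $d$ of the blocks in $I$. We use only thresholds in

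$$\mathcal D=\{n^{-\varepsilon}2^uH^{-i}:u=0,1,\ldots;\ i=0,\ldots,J\}\cap(0,1].$$

There are $O(\log^2n)$ of them, and all are at least $n^{-2\varepsilon}$. By Markov's inequality,

$$P\{j\in A(I,d)\}\le n^{2\varepsilon-\delta}\le n^{-\delta/2},\qquad d\in\mathcal D.$$

*Step 2. Most nodes are regular.* For $i<J$ put $w_i=\ell_{i+1}^an^{-4\varepsilon}$. For large $n$ we have $1\le w_i\le n^a$. Call a node at level $i$ regular if, for every $d\in\mathcal D$, the sets $A(I',d)$ of its children form a $(w_i,G)$-regular family.

Lemma 2 applies with $\tau=n^{-\delta/2}$ and $\beta=c_0\ell_{i+1}^{-a}$, because $\tau^G\le n^{-2a}\le\beta$ for large $n$. So a node is irregular with probability at most $Cn^{-4\varepsilon}\log^2n$. By Markov's inequality, outside an event of probability $O(n^{-\varepsilon}\log^3n)$, the fraction of irregular nodes is less than $n^{-3\varepsilon}$ at every level.

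Assume this from now on. We suppose that $A(\text{root},n^{-\varepsilon})$ is nonempty and derive a contradiction for large $n$.

*Step 3. Descent through the tree.* We construct powers of two $k_0,\ldots,k_{J-1}\le R$ with the following property. Put $d_0=n^{-\varepsilon}$, $f_0=\theta_0=1$ and

$$d_{i+1}=\frac{R}{k_iH}d_i,\qquad f_{i+1}=\frac{k_i}{4HR}f_i,\qquad\theta_{i+1}=2^{-R}w_i^{\lg(k_i/(8G))}\theta_i.$$

Then a fraction at least $f_i$ of the nodes at level $i$ have $|A(I,d_i)|\ge\theta_i$.

The property holds at level $0$. Whenever it holds at level $i$, some set $A(I,d_i)$ is nonempty, so $d_i\le1$. Therefore

$$f_i\ge f_id_i=n^{-\varepsilon}(4H^2)^{-i}\ge n^{-2\varepsilon}. \tag{5.8}$$

Let $i<J$, and take one of these nodes $I$ and an index $j\in A(I,d_i)$. Let $y_1\ge\cdots\ge y_R$ be the fractions of blocks in which $F_{s,j}$ occurs within the children of $I$. Then

$$Rd_i\le\sum_{u=1}^Ry_u\le\sum_{k\in\{1,2,4,\ldots,R\}}k\,y_k.$$

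The last sum has $H$ terms. Hence, for some such $k$, there are $k$ children $I'$ with $j\in A(I',d_iR/(kH))$.

There are at most $2^R$ sets of children. So one set $\Lambda(I)$ serves for at least $2^{-R}\theta_i$ indices $j$. A fraction at least $f_i/H$ of the nodes at level $i$ share the same value of $|\Lambda(I)|$. Call this value $k_i$. The corresponding sets are nonempty, so $d_{i+1}\in\mathcal D$.

By (5.8) and Step 2, a fraction at least $f_i/(2H)$ of the nodes at level $i$ have this value and are regular. By (5.5), each of them has at least $k_i/2$ children with $|A(I',d_{i+1})|\ge\theta_{i+1}$. This is the property at level $i+1$.

*Step 4. Counting.* At the last level we obtain $N\ge\theta_J$. Also, (5.8) gives $\prod_i(R/k_i)\le1/f_J\le n^{2\varepsilon}$. Since $0\le\lg w_i\le a\lg n$,

$$\lg N\ge-RJ+\lg\frac R{8G}\sum_{i<J}\lg w_i-2a\varepsilon(\lg n)^2.$$

Now $J\lg R=(1-v+o(1))\lg n$, and the average of $\lg\ell_1,\ldots,\lg\ell_J$ is $\{(1+v)/2+o(1)\}\lg n$. It follows that

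$$\frac{\lg N}{(\lg n)^2}\ge\frac{\lg(R/(8G))}{\lg R}\Big\{\frac a2(1-v^2)-4\varepsilon\Big\}-2a\varepsilon-o(1).$$

The integer $G$ does not depend on $R$. If $R$ was chosen large enough, this contradicts (1.1) and (5.7). □

We shall use the following consequence of Theorem 6.1 in Rio (2017). Let $\xi_1,\ldots,\xi_k$ be centred real variables bounded by one, not necessarily stationary, with $\sum_{t,u}|\mathrm{Cov}(\xi_t,\xi_u)|\le s^2$. For $\lambda>0$ and every positive integer $q$,

$$P\Big(\max_{u\le k}\Big|\sum_{t\le u}\xi_t\Big|\ge\lambda\Big)\le C\exp\Big\{-\frac{\lambda^2}{C(s^2+q\lambda)}\Big\}+\frac{Ck\alpha(q)}\lambda, \tag{5.9}$$

where $C$ is an absolute constant.

PROOF OF THEOREM 3. We may take $n$ large. Write $h=h_n$ and omit the index $j$. Let $\Pi_x$ be the Taylor polynomial of $m$ of degree $p$ at $x$. Choose $c\in(0,1/2]$ with $K\ge c$ on $[-c,c]$, and put $K^*(y)=(c-|y|)_+$. We consider the sequences

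$$W_t=K\Big(\frac{X_t-x}{h_t}\Big)\Big(\frac{X_t-x}{h_t}\Big)^i\{Y_t-\Pi_x(X_t)\},\qquad0\le i\le p, \tag{5.10}$$

$$W_t=1_{\{t>n/2\}}K^*\Big(\frac{X_t-x}{h}\Big)\Big(\frac{X_t-x}{h}\Big)^i,\qquad0\le i\le2p. \tag{5.11}$$

In both cases $|W_t|\le C1_{\{|X_t-x|\le h_t\}}$, and $W_t$ is Lipschitz in $x$ with constant $C/h$.

*Step 1. Simultaneous control of partial sums.* We show that, with probability at least $1-Cn^{-\delta}$,

$$\Big|\sum_{t\le k}(W_t-EW_t)\Big|\le C(kh_k^{p+2}+h^{-1}) \tag{5.12}$$

for all $j$, all $x$, all $k\le n$ and all these sequences. By the Lipschitz bound, it suffices to take $x$ in a grid of mesh $n^{-2}$. The bound is trivial for $k\le2/h$.

By (A.3) and (A.4), $\mathrm{Var}(W_t)\le Ch_t$ and

$$|\mathrm{Cov}(W_t,W_{t+u})|\le C\min(h_t^2,u^{-2}),\qquad u\ge1.$$

The absolute covariances of the first $k$ terms therefore sum to at most $C\sum_{t\le k}h_t\le Ckh_k$.

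Let $1/h\le k\le n$. After centring and dividing the variables by a constant, apply (5.9) with

$$\lambda=kh_k^{p+2},\qquad q=\lceil h_k^{-(p+1)}\rceil.$$

Since $kh_k^{2p+3}\asymp\log k$, we have $q\le C\lambda$ and $q\lambda\le Ckh_k$, and the exponential term is at most $Ck^{-1/C}$. Both $k\alpha(q)/\lambda$ and $k\alpha(q)/q$ are at most

$$Ch_k^{a(p+1)-(p+2)}\log k.$$

The exponent of $h_k$ is positive because $a>2$. Hence the last bracket in (3.1), with $k$ in place of $n$, is at most $Ck^{-2\delta'}$ for some $\delta'>0$.

There are at most $CNn^2$ sequences to control. As $k\ge1/h$, this number is bounded by a fixed power of $k$. Choose a fixed $L$ for which its $L$-th root is at most $k^{\delta'}$. Theorem 1 then bounds all the centred partial sums up to time $k$ by $Ckh_k^{p+2}$, except with probability $Ck^{-\delta'}$. Summing over the values $k=\lceil n2^{-u}\rceil\ge1/h$ proves (5.12).

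*Step 2. The design matrix.* Put $\vec u_t=(((X_t-x)/h)^i)_{0\le i\le p}$ and $z_t=h_t/h$. Because the fit reproduces polynomials, the vector with entries $h^r\{\hat\beta_r-m^{(r)}(x)/r!\}$ equals $S^{-1}\vec T$ whenever $S$ is invertible. Here

$$S=\sum_{t\le n}K_t(X_t-x)\vec u_t\vec u_t^{\,t},\qquad T_i=h^{-1}\sum_{t\le n}z_t^{i-1}W_t,$$

with $W_t$ from (5.10).

For $t>n/2$ we have $h\le h_t\le2h$. Thus, in the positive semidefinite order,

$$S\ge\frac1{2h}\sum_{n/2<t\le n}K^*\Big(\frac{X_t-x}h\Big)\vec u_t\vec u_t^{\,t}.$$

At least one of $[x-ch,x]$ and $[x,x+ch]$ lies in $[0,1]$. By (A.4), the expectation of the right side therefore has smallest eigenvalue at least $n/C$. By (5.12) for the sequences (5.11), its entries differ from their expectations by $O(nh^{p+1}+h^{-2})=o(n)$. Hence $\|S^{-1}\|\le C/n$.

*Step 3. The vector $\vec T$.* For (5.10), Taylor's theorem gives $|EW_t|\le Ch_t^{p+2}$. By (A.2),

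$$\sum_{t\le k}h_t^{p+2}\le Ckh_k^{p+2}\le Cnh^{p+2}z_k^{-(p+1)}.$$

So (5.12) gives $|\sum_{t\le k}W_t|\le C(nh^{p+2}z_k^{-(p+1)}+h^{-1})$.

The sequence $z_k$ decreases to one, and $z_k^{i-1}$ has total variation at most $h^{-p}$. Summation by parts yields

$$\Big|\sum_{t\le n}z_t^{i-1}W_t\Big|\le Cnh^{p+2}\Big(1+\int_1^\infty z^{i-p-3}dz\Big)+Ch^{-p-1}\le Cnh^{p+2}.$$

Thus $\|S^{-1}\vec T\|\le Ch^{p+1}$ for all $j$ and $x$, which proves (3.3). □

PROOF OF PROPOSITION 1. Let $\phi$ and $\psi$ have mean zero and variance one. For now, let $\phi$ depend on $(\zeta_t,Z_t)_{t\le0}$ and $\psi$ on $(\zeta_t,Z_t)_{t\ge q}$.

*Step 1. Reduction to age and residual life.* Let $U$ be the number of times $t\le0$ in the run covering time $0$. Let $V$ be the number of times $t\ge q$ in the run covering time $q$. Each is zero if there is no such run. For $k\ge1$,

$$P(U=k)=P(V=k)=(1-\omega)\pi P(T\ge k).$$

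Given either event, the length of the corresponding run has the law of $T$ conditioned on $T\ge k$.

Write $\phi_U=E(\phi\mid U)$ and $\psi_V=E(\psi\mid V)$. The age and the residual life are Markov chains. Using first one Markov property and then the other gives

$$E\phi\psi=E\phi_U\psi=E\phi_U\psi_V.$$

*Step 2. No common run.* By centring and the Cauchy–Schwarz inequality, $|\phi_0|,|\psi_0|\le2\sqrt\omega$. The event that $U=0$ or $V=0$ thus contributes at most $4\sqrt\omega$ to $E|\phi_U\psi_V|$.

Let $k\ge1$. Given $U$, the probability that $V=k$ and that the run covering $q$ starts after time $0$ is at most

$$\sum_{s=1}^q\pi P(T=q+k-s)\le\pi P(T\ge k)\le2P(V=k).$$

Hence the event that $0$ and $q$ lie in different runs contributes at most $2E(|\phi_U|;U\ge1)E(|\psi_V|;V\ge1)\le2\omega$. The total for this step is at most $6n^{-a_1}$.

*Step 3. A long common run.* Let $\mathcal E$ be the event that one run covers both times. Its length is $T^*=U+V+q-1$. Fix an integer $M>3$ such that

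$$a_2\lg\frac2{1+3/M}\ge a_1.$$

Let $t\ge M\ell$ be real. On $\mathcal E\cap\{t\le T^*<(1+1/M)t\}$, round $U/t$ and $V/t$ up to multiples $x$ and $y$ of $1/M$. Then $x,y\ge1/M$ and $x+y\le1+3/M$. For any possible value $k\le xt$ of $U$,

$$P(T\ge t\mid T\ge k)\le\frac{g(t)}{g(xt)}\le Ct^{a_2\lg x}.$$

The same bound holds for $V$, with $y$ in place of $x$. By the Cauchy–Schwarz inequality, each pair $(x,y)$ contributes at most

$$Ct^{a_2\lg\sqrt{xy}}\le Ct^{a_2\lg((x+y)/2)}\le Ct^{-a_1}.$$

Sum over the finitely many pairs, and over $t=\max(q,M\ell)(1+1/M)^u$ for $u=0,1,\ldots$. Since $T^*>q$, we obtain

$$E\big(|\phi_U\psi_V|;\mathcal E,\ T^*\ge M\ell\big)\le C\max(q,\ell)^{-a_1}.$$

*Step 4. A short common run.* Now suppose that $\psi$ depends only on the observations, and let $1\le k\le\min(M\ell,n)$. Given $V=k$, the observations from time $q$ on have law $Q_1^k\otimes Q_0\otimes Q^*$, where $Q^*$ is the law of the observations that follow an off time.

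The event $\zeta_q=\cdots=\zeta_{q+k}=0$ has probability at least $1/2$ for large $n$. Given this event, the law is $Q_0^k\otimes Q_0\otimes Q^*$, so under the latter law $\psi$ has second moment at most two. By (4.2) and the Cauchy–Schwarz inequality,

$$\psi_k^2\le2(1+1/\ell)^k\le2e^M.$$

The event $\mathcal E\cap\{T^*<M\ell\}$ thus contributes at most $CE(|\phi_U|;U\ge1)\le Cn^{-a_1}$. This proves the proposition for $q\le2n$.

*Step 5. Large lags.* The pair formed by the age at time $t$ and $Z_t$ is a stationary Markov chain. Its state at time $2n$ is determined by $(\zeta_t,Z_t)_{t\ge n}$, and no run covers both $0$ and $n$. By Steps 1 and 2, its $2n$-step transition operator has norm at most $6n^{-a_1}$ on centred square integrable functions. For $q\ge2n$ and large $n$, it follows that

$$\rho(q)\le(6n^{-a_1})^{\lfloor q/(2n)\rfloor}\le Cq^{-a_1}.\qquad\square$$

PROOF OF THEOREM 4. (a) Choose $v'$ with $v<v'<\sqrt{1-\gamma}$. For a fixed odd $b$, let $D$ be the largest integer with $b^D\le n^{1-v'}$. Then $\ell\asymp n^{v'}$.

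Let $F_{s,j}$ be the event that the estimate of $m_j^{(r)}$ from block $s$ has uniform error greater than $n^{-ve_r}$. Apply Theorem 3 to one function and $\ell$ observations. It gives $P(F_{s,j})\le n^{-\delta}$ for large $n$, with $\delta>0$ independent of $b$.

Take $\varepsilon$ from Theorem 2, with $v'$ in place of $v$, and then choose $b$ with $\lg b\ge1/\varepsilon$. With probability tending to one, for every $j$ the fraction of failing blocks is less than $n^{-\varepsilon}\le2^{-D}$. Property (2.3), applied at each $x$, completes the proof.

(b) Choose $v'$ with $\sqrt{1-\gamma}<v'<\min(v,1)$, and then $a<a_1<a_2$ with $a_2(1-v'^2)<a\gamma$. Use Model 2 with $\ell=\lceil n^{v'}\rceil$. By (4.1),

$$\lg(N\eta)\ge\tfrac12\{a\gamma-a_2(1-v'^2)+o(1)\}(\lg n)^2\longrightarrow\infty. \tag{5.13}$$

Let $P_0$ be the law of $N$ independent copies of the model. Let $P_j$ be obtained by replacing copy $j$ with an independent sequence of independent observations from $Q_1$. By Proposition 1, all these laws belong to $\mathcal P_n$ for large $n$.

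The law of $n$ observations from one copy dominates the measure $\eta Q_1^n$. Hence the sample likelihood ratios $dP_j/dP_0$ are bounded by $1/\eta$. Under $P_0$ they are independent and have mean one, so their average has variance at most $1/(N\eta)$. The total variation distance between the sample laws under $P_0$ and $N^{-1}\sum_jP_j$ therefore tends to zero.

Put $\Delta=|\mu^{(r)}(1/2)|\asymp\ell^{-e_r}$. The quantity $\max_j|m_j^{(r)}(1/2)|$ equals $\omega\Delta\le\Delta/2$ under $P_0$, and it equals $\Delta$ under every other $P_j$. Given an estimator, reject $P_0$ when $\max_j|\check m_j^{(r)}(1/2)|>3\Delta/4$. This test is correct whenever $\mathcal L_r(\check m)<\Delta/4$. Its error probabilities under $P_0$ and under the mixture sum to at least $1-o(1)$. Consequently

$$\max_{0\le j\le N}P_j\{\mathcal L_r(\check m)\ge\Delta/4\}\ge\tfrac12-o(1),$$

uniformly in $\check m$. Finally, $\Delta/4>n^{-ve_r}$ for large $n$.

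(c) Choose $a<a_1<a_2<a\gamma$, and let $\ell$ be a constant large enough for (A.3). Again $N\eta\to\infty$. The argument for (b) applies, and $\Delta$ is now a positive constant. □

PROOF OF THEOREM 5. (a) The absolute covariances of each coordinate sum to $O(n)$. Apply (5.9) to $(Z_t^j-EZ_t^j)/2$, with $\lambda=\sqrt{n\log n}$ and $q=\lceil\sqrt{n/\log n}\rceil$. The last bracket in (3.1) is at most $Cn^{-1/C}+n^{(1-a)/2+o(1)}$. Theorem 1 with a large fixed $L$ gives the result.

(b) Choose $0<v<\sqrt{1-\gamma}$ and take blocks of length $\ell=\lceil n^v\rceil$. Splitting the covariance sum at lag $\ell^{1/(a+1)}$ shows that a block mean has variance at most $C\ell^{-a/(a+1)}$. Put $\delta=va/\{4(a+1)\}$. By Chebyshev's inequality, for large $n$ a block mean errs by more than $n^{-\delta}$ with probability at most $n^{-\delta}$. Theorem 2 gives, with probability tending to one,

$$\Delta_n\le n^{-\delta}+2n^{-\varepsilon}+2\ell/n.$$

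The claim follows on decreasing $\varepsilon$.

(c) Take $N$ independent copies of Model 1, with the parameters used for Theorem 4(c). Since $N\eta\to\infty$, with probability tending to one some copy is on at all the times $1,\ldots,n$. Conditionally on the hidden processes, the first such copy has sample mean $\ell^{-1/2}+O_P(n^{-1/2})$. Its stationary mean is $\omega\ell^{-1/2}\to0$. So we may take $c=\ell^{-1/2}/2$.

(d) For blocks of length $\ell\asymp n^{v'}$ with $v'>v$, Chebyshev's inequality shows that a block mean errs by more than $n^{-v/2}$ with probability $O(n^{v-v'})$. The proof of Theorem 4(a) then applies. The proof of Theorem 4(b) applies with Model 1 and $\Delta=\ell^{-1/2}$. □
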